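\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.35in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RA}{\mathcal{R}^A_n}
\newcommand{\RP}{\mathcal{R}^P_n}
\DeclareMathOperator{\sgn}{sgn}

\title{Active Learning With Uniform Feature Noise:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learner wants to locate a classification threshold on an interval, but each
query is displaced by uniform noise of radius $\sigma$ before it is labelled.
Ramdas, P\'oczos, Singh and Wasserman stated the active and passive minimax rates
for this problem, for regression functions that obey a margin condition and are
antisymmetric within $\sigma$ of the threshold. We give a short, self-contained
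analysis, based on one inequality for the convolved regression function and one
trisection algorithm that serves both kinds of sampling. No logarithmic factors
are lost.

One assertion of the original theorem, the passive upper bound for large noise,
turns out to be false: for fixed $\sigma$ the rate is $n^{-1/3}$ and not
$n^{-1/2}$. We prove the other assertions as stated, find the correct rate in this
case, and show that the stated rate holds once the antisymmetry and boundary
assumptions are imposed at radius $(1+\varepsilon)\sigma$.
\end{abstract}

\section{Introduction}

An active learner picks each query after seeing the earlier labels, while a
passive learner is handed a random sample. For a threshold in one dimension,
Castro and Nowak \cite{CN08} determined how much this freedom is worth. Ramdas,
P\'oczos, Singh and Wasserman \cite{RPSW} asked the same question in the
\emph{Berkson errors-in-variables model}, where a request for the label of $W$ is
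answered with the label of a random point near $W$.

Theirs is the only treatment of these rates that we know. Its lower bounds
compute two convolutions piece by piece, in fifteen cases. Its upper bounds use a
smoothed histogram, WIDEHIST, and an active wrapper, ACTPASS, analysed by
induction over two phases; small noise is referred to the noiseless theory. We
replace the fifteen cases by the fact that a local average is controlled by both a
supremum and an integral. We replace the two algorithms by one, whose analysis is
the same for small and large noise. Only active learning of a jump, where the
error can be exponentially small, needs an additional step.

Several ingredients are borrowed. The two-point lower bound with a locally shifted
regression function follows \cite{CN08,RPSW}. The observation that noise
steepens the regression function, and the idea of pooling passive labels over a
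wide window, are from \cite{RPSW}. Shrinking an interval by repeated noisy tests
is classical; see \cite{RS13,YBR} for versions under margin conditions. For the
jump we use probabilistic bisection \cite{H63,BZ74}, and we read the estimate off
the list of queries as in \cite{KK07,GP23}. Our counterexample uses the familiar
fact that uniform convolution erases periodic signals of mean zero (see
\cite{JR04}). Cube-root rates for thresholds are well known when there is no
feature noise \cite{MM07}.

\subsection{Setup}

\paragraph{Threshold Classification.} Labels are $\pm1$, the regression function
is $m(x)=\mathbb{P}(Y=1\mid X=x)$ on $[-1,1]$, and $g=m-1/2$. There is an unknown
threshold $t$ such that $\sgn g(x)=\sgn(x-t)$.

\paragraph{Berkson Error Model.} A query $W$ produces the label of $X=W+U$, with a
fresh $U\sim{\rm Unif}[-\sigma,\sigma]$. Thus
\[
\E[Y\mid W=w]=2G(w),\qquad\text{where}\quad G(w)=\E\,g(w+U).
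\]

\paragraph{Sampling Strategies.} Queries must lie in $I=[-1+\sigma,1-\sigma]$;
this is assumption (Q) of \cite{RPSW}. Passive queries are independent and uniform
on $I$. (Drawing them from $[-1,1]$ and discarding those outside $I$ affects only
constants.) Active queries may depend on the past and on independent randomness.

\paragraph{Function Class.} Fix $k\ge1$, $0<c\le C$ and $0<\epsilon_0<1/2$. For
$0\le h\le\sigma$, the class $\cP_h$ consists of the measurable regression
functions with a threshold $t$ such that
\begin{enumerate}
\item[(T).] $c|x-t|^{k-1}\le|g(x)|\le C|x-t|^{k-1}$ at every $x\ne t$ where
$|g(x)|\le\epsilon_0$;
\item[(M).] $g(t+\delta)=-g(t-\delta)$ for $0\le\delta\le\sigma+h$;
\item[(B).] $t\in D_\star=[-1+\sigma+h,\,1-\sigma-h]$.
\end{enumerate}
\emph{The class of \cite{RPSW} is $\cP_0$.} (The factor $C$ is missing from the
display of (T) there, but is used in the proofs.) The extra radius $h$ lets us
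treat that class and its repair together.

\paragraph{Minimax Risk and Notation.} $\RA$ and $\RP$ denote
$\inf\sup_{\cP_h}\E|\widehat t-t|$, the infimum being over active or passive
strategies with $n$ labels. The parameters of the class are known, and $\sigma,h$
may depend on $n$. So that (B) does not give away $t$, we assume $\sigma+h\le\rho$
for a fixed $\rho<1$. The symbols $\preceq,\succeq,\asymp$ hide positive constants
that depend only on $k,c,C,\epsilon_0,\rho$, and $n$ is larger than such a
constant.

\section{Main Result and Comparisons}

\begin{theorem}\label{main}
The minimax risks over $\cP_h$, for any $0\le h\le\sigma$, are as follows.
\begin{enumerate}
\item $\RA\asymp\begin{cases}
n^{-\frac1{2k-2}}&\text{if }\sigma\le n^{-\frac1{2k-2}},\\
\sigma^{-(k-2)}\,n^{-1/2}&\text{otherwise.}\end{cases}$

For $k=1$ this means
$\sigma/\sqrt n+2^{-n}\preceq\RA\preceq\sigma/\sqrt n+e^{-\beta n}$ with a constant
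$\beta>0$.
\item $\RP\asymp\begin{cases}
n^{-\frac1{2k-1}}&\text{if }\sigma\le n^{-\frac1{2k-1}},\\
\sigma^{-(k-\frac32)}\,n^{-1/2}&\text{otherwise, provided that }h\asymp\sigma.
\end{cases}$

The lower bound holds without the proviso.
\item If $c<C$ and $\sigma>n^{-\frac1{2k-1}}$, then
$\RP\asymp\min\big\{(n\sigma^{2k-4})^{-1/3},\ (nh\sigma^{2k-4})^{-1/2}\big\}$,
the second term being infinite when $h=0$.
\end{enumerate}
\end{theorem}

\paragraph{The Original Statement.} Theorem 1 of \cite{RPSW} consists of parts 1
and 2 for $h=0$, up to logarithmic factors and \emph{without the proviso}. As here,
its active rate for $k=1$ and small noise is read as exponentially small. Part 3
shows that the proviso cannot be dropped. Writing $N=n\sigma^{2k-1}>1$, the passive
rate claimed for $\cP_0$ is $\sigma N^{-1/2}$, whereas the true rate is
$\sigma N^{-1/3}$. So we disprove this one upper bound and prove the rest. The
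conclusion that active sampling beats passive sampling is only strengthened.

\paragraph{Large Noise and Assumption (M).} The faster passive rate comes from
averaging labels over a window of width about $\sigma$. For this to locate $t$,
the contributions of $G$ on the two sides of $t$ must cancel. Appendix B of
\cite{RPSW} gets the cancellation by taking $G$ to be linear on
$[t-\sigma,t+\sigma]$, as it is for a step function. But $G(t\pm\delta)$ involves
values of $g$ at distance up to $\sigma+\delta$ from $t$, where $\cP_0$ imposes no
symmetry.

\subsection{Noise Convolution}

All the rates are governed by the nondecreasing function
\[
\phi(r)=r\,\max(r,\sigma)^{k-2},\qquad r>0.
\]
By (T), $|g(x)|\ge c'|x-t|^{k-1}$ for all $x\neq t$, where
$c'=\min(c,2^{1-k}\epsilon_0)$.

\begin{lemma}\label{conv}
In the class $\cP_h$, we have $G(t+\delta)=-G(t-\delta)$ for $0\le\delta\le h$, and
\[
2\sgn(w-t)\,G(w)\ \ge\ c'\phi(|w-t|)\qquad\text{for all } w\in I,\ w\ne t.
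\]
\end{lemma}

\begin{proof}
The first claim follows from (M) and the symmetry of $U$. The second is clear if
$\sigma=0$. Otherwise translate and reflect so that $t=0<w$. Any part of
$[w-\sigma,w+\sigma]$ to the left of $0$ cancels against its mirror image, so
\[
2\sigma G(w)=\int_{|w-\sigma|}^{w+\sigma}g\ \ge\int_{\max(w,\sigma)}^{w+\sigma}g
\ \ge\ c'\min(w,\sigma)\max(w,\sigma)^{k-1}=c'\sigma\phi(w).\qedhere
\]
\end{proof}

\subsection{Paper Roadmap}

The information that one active or passive sample carries at resolution $r$ will
be measured by
\[
J_A(r)=\phi(r)^2\qquad\text{and}\qquad J_h(r)=\max(r,h)\,\phi(r)^2
\]
respectively. Let $r_A$ and $r_h$ solve $nJ_A(r)=1$ and $nJ_h(r)=1$. Solving
separately for $r\ge\sigma$ and $r<\sigma$ gives the following.
\begin{itemize}
\item $r_A$ is the rate in part 1. For $k=1$ it is $\sigma/\sqrt n$, which we take
as the definition if $\sigma=0$.
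\item $r_h$ is $n^{-1/(2k-1)}$ if $\sigma\le n^{-1/(2k-1)}$, and is the minimum in
part 3 otherwise.
\item $r_\sigma$, the value of $r_h$ at $h=\sigma$, is the rate in part 2, and
$r_h\asymp r_\sigma$ if $h\asymp\sigma$.
\end{itemize}
All of these tend to $0$ uniformly in $\sigma,h$. Theorem \ref{main} therefore
follows from the next two theorems, proved in Sections 3 and 4.

\begin{theorem}[Lower Bounds]\label{lower}\leavevmode
\begin{enumerate}
\item[(a)] $\RA\succeq r_A$ and $\RP\succeq r_\sigma$. If $k=1$, then also
$\RA\succeq2^{-n}$.
\item[(b)] If $c<C$, then $\RP\succeq r_h$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper Bounds]\label{upper}\leavevmode
\begin{enumerate}
\item[(a)] $\RP\preceq r_h$. If $k>1$, then $\RA\preceq r_A$.
\item[(b)] If $k=1$, then $\RA\preceq\sigma/\sqrt n+e^{-\beta n}$ for a constant
$\beta>0$.
\end{enumerate}
\end{theorem}

Theorem \ref{lower}(b) is the counterexample. It is not needed for parts 1 and 2
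of Theorem \ref{main}.

\section{Lower Bounds}

Put $b=(c+C)/2$ and $\epsilon_1=(\epsilon_0+1/2)/2$. For a shift $0<a\le1-\rho$,
define on $\mathbb{R}$
\[
v(x)=\sgn(x)\min\{b|x|^{k-1},\epsilon_1\},\qquad H(x)=\int_{x-a}^xv .
\]
The function $v$ is odd and nondecreasing, it satisfies (T) with $t=0$, and $H$ is
a primitive of $v(x)-v(x-a)$.

We use the standard fact that any test between two laws $P_0,P_1$ errs with
probability at least $\frac14e^{-KL(P_1,P_0)}$ under one of them
\cite[Theorem 2.2]{T09}. Let $P_0,P_1$ be the laws of the data under two members
$g_0,g_1$ of the class, with thresholds $0,a$ and with $|g_0|\le\epsilon_1$. The
rule for choosing queries is the same under both. So the chain rule and
$KL({\rm Ber}(p),{\rm Ber}(q))\le(p-q)^2/(q(1-q))$ give
\begin{equation}\label{kl}
KL(P_1,P_0)\ \preceq\ \sum_{i=1}^n\E_1\,(G_0-G_1)^2(W_i)\ \preceq\
\begin{cases}n\sup_I(G_0-G_1)^2&\text{(active)},\\
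n\int_I(G_0-G_1)^2&\text{(passive)}.\end{cases}
\end{equation}
If this is $\preceq1$, then the risk is $\succeq a$, since an estimate with error
below $a/2$ identifies the hypothesis.

\paragraph{Proof of Theorem \ref{lower}(a).} Let $R=\sigma+h+a$. On $[-R,R]$ set
$g_0(x)=v(x)$ and $g_1(x)=v(x-a)$. Elsewhere let both equal $\epsilon_1\sgn(x)$,
which (T) permits because $\epsilon_1>\epsilon_0$. Both functions are in the class.
The difference $g_0-g_1$ is nonnegative and at most $2v(R+a)$, and its integral is
$H(R)-H(-R)\le2a\,v(R+a)$. Since $R+a\le4\max(a,\sigma)$,
\[
0\ \le\ G_0-G_1\ \le\ 2v(R+a)\min\Big\{1,\frac a{2\sigma}\Big\}\ \preceq\ \phi(a).
\]
Also $G_0=G_1$ outside $[-R-\sigma,R+\sigma]$, whose length is
$\preceq\max(a,\sigma)$. Hence \eqref{kl} is $\preceq nJ_A(a)$ for active sampling
and $\preceq nJ_\sigma(a)$ for passive sampling. Take $a=r_A$ (there is nothing to
prove if $r_A=0$) and $a=r_\sigma$.

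For the last claim, let $g(x)=v(x-t)$ with $t$ uniform on $[-(1-\rho),1-\rho]$.
Once its internal randomness is fixed, a strategy has at most $2^n$ possible
outputs. With probability at least $1/2$, the threshold is at distance at least
$(1-\rho)2^{-n-1}$ from all of them. \hfill$\blacksquare$

For part (b) we again shift $v$ near the origin, but now we continue the
perturbation with period $2\sigma$, so that the convolution erases nearly all of
it. This is easiest to do with the primitive $H$.

\paragraph{Proof of Theorem \ref{lower}(b).} Since $c<b<C$ and
$\epsilon_0<\epsilon_1<1/2$, there is a constant $\theta>0$ such that multiplying
$v(x-a)$ by any function with values in $[1-\theta,1+\theta]$ preserves its sign,
condition (T), and the bound $|g|\le1/2$. Let $K\ge2$ be a large constant; the
constants in $O(\cdot)$ below depend only on $k$. From the definition of $v$,
\begin{equation}\label{ratio}
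v(x-a)=\big(1+O(1/K)\big)\,v(x)\qquad\text{for }|x|\ge Ka.
\end{equation}
Take $a=r_h$ and $u=h+Ka$. If $u\ge\sigma/2$, then
$nJ_\sigma(a)\preceq nJ_h(a)=1$ and the pair from part (a) suffices. So assume
$u<\sigma/2$.

\emph{The pair.} Let
\[
Q=[-\sigma-h-a,\ \sigma+h+a],\qquad
S=\{x:{\rm dist}(x,\sigma\mathbb{Z})\ge u\},
\]
and let $\bar x\in[-\sigma,\sigma)$ be the residue of $x$ modulo $2\sigma$. Set
$\Delta(x)=H(x)$ on $Q$ and $\Delta(x)=H(\bar x)$ on $S$. These agree on $Q\cap S$,
which lies in $(-\sigma,\sigma)$. The complement of $Q\cup S$ consists of gaps of
length at least $(K-1)a$; interpolate $\Delta$ linearly across each. Then $\Delta$
is Lipschitz, and $|\Delta|\le a\,v(2\sigma)\le2^{k-1}a\,v(\sigma)$. Define
\[
g_0=v,\qquad g_1(x)=\begin{cases}v(x-a)&x\in Q,\\ v(x)-\Delta'(x)&x\notin Q,\end{cases}
\]
using right derivatives at corners. Thus $g_0-g_1=\Delta'$ almost everywhere.

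\emph{Both are in the class.} Only $g_1$ needs checking, and it satisfies (M) by the
choice of $Q$. Outside $Q$ we have $|\Delta'|=O(v(\sigma)/K)$. On the gaps this
follows from their length and the bound on $|\Delta|$, and on $S$ it follows from
\eqref{ratio}, because $Ka\le|\bar x|\le\sigma$. Outside $Q$ we also have
$|v(x)|\ge v(\sigma)$ and $|x|\ge Ka$, so $g_1(x)=(1+O(1/K))\,v(x-a)$ by
\eqref{ratio}. Fix $K$ so that this factor is within $\theta$ of $1$.

\emph{They are hard to tell apart.} We have
\[
G_0(w)-G_1(w)=\frac{\Delta(w+\sigma)-\Delta(w-\sigma)}{2\sigma},
\]
which is $\preceq a\sigma^{k-2}=\phi(a)$ in absolute value. It vanishes for
$w\in S$, because then $w\pm\sigma$ lie in $S$ and have the same residue. It also
vanishes for $|w|\ge2\sigma+u$, because $\Delta$ has period $2\sigma$ on each of the
half-lines $|x|\ge\sigma+u$. Only five intervals of length $2u$ remain. The passive
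bound in \eqref{kl} is therefore $\preceq nu\,\phi(a)^2\preceq nJ_h(a)=1$.
\hfill$\blacksquare$

\paragraph{Remark.} The counterexample also applies to an equally spaced design,
which puts $\preceq nu+1$ points in the five intervals. When $c<C$, the jump to
$\pm\epsilon_1$ in part (a) can be avoided: take $R=\sigma+h+Ka$, continue both
functions by $v$, and use \eqref{ratio}.

\section{Upper Bounds}

The algorithm holds an interval and lets the labels around its middle third decide
which outer third to drop. If $t$ is in the middle third, either decision is safe.
If not, the labels lean the right way. Write $J=J_A$ for active sampling and
$J=J_h$ for passive sampling, and let $\gamma$ be the constant of Lemma \ref{vote}
below.

\textbf{Algorithm TRISECT$(D,r)$.}

The inputs are an interval $D\subseteq D_\star$ and an accuracy $r>0$. Let $L\ge0$
be the least integer with $(2/3)^L|D|\le r$. For epochs $j=L,L-1,\dots,1$:
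\begin{enumerate}
\item Let $d_j$ be the current length of $D$. Let $V$ be the middle third of $D$,
extended by $h$ at both ends. Note that $V\subseteq I$.
\item Take $n_j=\lceil j/(\gamma J(d_j))\rceil$ new samples. An active learner
queries uniformly in $V$, and a passive learner reads the next $n_j$ samples of its
batch.
\item Add up the labels of the new samples that lie in $V$. If the sum is positive,
delete the right third of $D$. Otherwise delete the left third.
\end{enumerate}
Return the midpoint of $D$.

\begin{lemma}\label{vote}
There is a constant $\gamma>0$ such that, given the past, an epoch that starts with
$t\in D$, $|D|=d$, and uses $N$ samples deletes $t$ with probability at most
$e^{-\gamma NJ(d)}$.
\end{lemma}

\begin{proof}
Let $[x,x+d/3]$ be the middle third, and put $y=x+h$, so that $V=[x-h,y+d/3]$.
Suppose $t\le x$; the case $t\ge x+d/3$ is symmetric. By Lemma \ref{conv},
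$\int_{x-h}^{y}G\ge0$, since any part of this integral to the left of $t$ cancels
against its mirror image. By the same lemma,
\[
\int_VG\ \ge\int_{y+d/6}^{y+d/3}G\ \succeq\ d\,\phi(h+d/6)\ \succeq\
d\,\phi(\max(d,h))=\max(d,h)\,\phi(d),
\]
where we used $\phi(r/6)\ge6^{-k}\phi(r)$ and the linearity of $\phi$ on
$(0,\sigma]$. As $|V|\asymp\max(d,h)$, the label of a uniform point of $V$ has mean
$\mu\succeq\phi(d)$.

Each sample contributes $Z=Y\mathbf{1}\{W\in V\}$ to the sum. Here $\E Z=p\mu$ and
$\E Z^2=p$, with $p=1$ for active sampling and $p=|V|/|I|\succeq\max(d,h)$ for
passive sampling. In both cases $p\mu^2\succeq J(d)$. From $e^{-z}\le1-z+z^2$ for
$|z|\le1$ we get $\E e^{-\mu Z/2}\le1-p\mu^2/4$. By Markov's inequality, the sum is
nonpositive with probability at most $e^{-Np\mu^2/4}$.
\end{proof}

\paragraph{Proof of Theorem \ref{upper}(a).} Run TRISECT$(D_\star,r)$, and note that
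$(3/2)^{j-1}r<d_j\le(3/2)^jr$. If $t$ is never deleted, the error is at most $r$.
It is deleted in epoch $j$ with probability at most $e^{-j}$, and the error is then
at most $d_j$. Hence
\begin{equation}\label{risk}
\E|\widehat t-t|\ \le\ r+r\sum_{j\ge1}\Big(\frac3{2e}\Big)^j\ \le\ 3r.
\end{equation}
It remains to count samples. For $\lambda\ge1$ we have
$J(\lambda r)\ge\lambda^\kappa J(r)$, with $\kappa=1$ for $J_h$ and
$\kappa=\min(2,2k-2)>0$ for $J_A$. Rounding up $n_j$ costs only a constant factor,
because $J\preceq1$ on $(0,2]$. So
\begin{equation}\label{cost}
\sum_jn_j\ \preceq\ \sum_{j=1}^L\frac j{J(d_j)}\ \le\
\frac1{J(r)}\sum_{j\ge1}j\Big(\frac23\Big)^{\kappa(j-1)}\ \preceq\ \frac1{J(r)}.
\end{equation}
Taking $r=\lambda r_h$ (passive) or $r=\lambda r_A$ (active) gives
$1/J(r)\le\lambda^{-\kappa}n$. For a large constant $\lambda$, at most $n$ samples
are used. \hfill$\blacksquare$

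\paragraph{Proof of Theorem \ref{upper}(b).} For $k=1$ we have
$J_A(d)\ge(d/2\sigma)^2$ whenever $0<d\le2\sigma$. If TRISECT starts from an
interval of length at most $2\sigma$, summing as in \eqref{cost} shows that it uses
$\preceq(\sigma/r)^2$ labels. If that interval contains $t$, then by \eqref{risk}
a budget of $n/2$ gives risk $\preceq\sigma/\sqrt n$. We spend the other
$N=\lfloor n/2\rfloor$ labels on finding the interval by probabilistic bisection.

Let $\eta=c'/6$ and $s=\max(\sigma,2e^{-N\eta^2})\le1$. Start with the density
$p_0=1/4$ on $[-2,2]$. For $i=1,\dots,N$, query the median $W_i$ of $p_{i-1}$ and set
\[
p_i(x)=p_{i-1}(x)\,\big(1+\eta Y_i\sgn(W_i-x)\big),
\]
which is again a density because $W_i$ is the median. If $W_i\notin I$, we know
which side of $t$ it is on, and we put $Y_i=\sgn(W_i)$ without querying. Let
$\tilde t$ be a median of $W_1,\dots,W_N$. We claim that
\begin{equation}\label{local}
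\mathbb{P}(|\tilde t-t|>s)\le e^{-N\eta^2/2}.
\end{equation}
Let $\psi_i$ be the average of $\sgn(W_i-x)$ over $x\in[t-s,t+s]$. It has the sign
of $W_i-t$, and it equals $\pm1$ if $|W_i-t|>s$. The average of $\log p_N$ over this
interval is at most $\log\frac1{2s}$, by Jensen's inequality. We bound it from below
using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, as in the regret bound of \cite{CMS07}:
\[
\log\frac14+\eta\sum_iY_i\psi_i-N\eta^2\le\log\frac1{2s},
\qquad\text{so that}\qquad\sum_iY_i\psi_i\le2N\eta\quad\text{always}.
\]
By Lemma \ref{conv}, the mean of $Y_i\psi_i$ given the past is nonnegative, and it
is at least $c'=6\eta$ if $|W_i-t|>s$. When $|\tilde t-t|>s$, this happens for at
least half of the indices. The conditional means then add up to at least $3N\eta$,
and $\sum_iY_i\psi_i$ falls short of their sum by at least $N\eta$. Since
$Y_i\psi_i\in[-1,1]$, the Azuma--Hoeffding inequality gives \eqref{local}.

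If $s>\sigma$, return the point of $[-1,1]$ nearest to $\tilde t$. If $s=\sigma$,
run TRISECT on $D_\star\cap[\tilde t-\sigma,\tilde t+\sigma]$, returning $0$ if this
set is empty. In both cases the risk is $\preceq\sigma/\sqrt n+e^{-N\eta^2/2}$.
\hfill$\blacksquare$

\section{Conclusion}

Under local antisymmetry, uniform feature noise turns the margin $r^{k-1}$ into
$\phi(r)=r\max(r,\sigma)^{k-2}$. The active rate solves $n\phi(r)^2=1$, apart from
an exponentially small term at $k=1$ whose exact exponent we have not determined.
For $c<C$ the passive rate solves $n\max(r,h)\phi(r)^2=1$, where $h$ is the radius of
antisymmetry that survives the convolution. The class of \cite{RPSW} has $h=0$,
while the passive rate stated there belongs to $h\asymp\sigma$. Our counterexample
need not be monotone, and we leave open the passive rate for the monotone members
of $\cP_0$.

\end{document}
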